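\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{^{\rm T}}
\newcommand{\var}{{\rm var}}

\title{\bf Lower Bounds for Homogeneity Pursuit in Single Index Panel Models with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogeneity pursuit pools the index coefficients that share a value in a panel of single index models. With $m$ individuals, $T$ periods and $p$ free coefficients per individual, Lian, Qiao and Zhang (2017) give the rate $(mpT)^{-1/2}$ for a shared value. We study, under Gaussian errors, when the factor $p$ is a real gain. For Lipschitz links and covariates with a bounded second moment matrix, the relative error of a value is at least of order $(mT)^{-1/2}$. The risk of a log ratio of two values is at least of the order of an effective resistance, capped at one, in a network formed by the link groups and the coefficient groups.

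We attain this order without knowing the groups once $T\ge(1+\varepsilon)T^*$, where $T^*=2p\log d/\log(1+p\gamma^2)$, $d$ bounds the number of values per individual and $\gamma$ is the gap between values. This needs standard Gaussian covariates, increasing bi-Lipschitz links, values bounded away from zero and infinity, separated groups and $\log(mpT)\le p^{1/3}$.

Our main lower bound shows that $T^*$ is sharp. For Gaussian covariates, a fixed gap and $T\le(1-\varepsilon)T^*$, the whole factor $p$ is lost. This holds for every $m$ and all links with two bounded derivatives, even if the links are known. The minimax risk can therefore jump by a factor of order at least $p$ as $T$ crosses $T^*$.
\end{abstract}

\section{Introduction}

\subsection{Preamble}

A panel model with separate parameters for every individual is flexible but hard to estimate accurately. A common compromise lets the parameters take a few unknown values on unknown groups. For linear models this approach was developed by Ke, Fan and Wu (2015), Bonhomme and Manresa (2015) and Ke, Li and Zhang (2016). Li and Li (2026) give minimax bounds for linear regressions whose coefficients are shared up to sparse exceptions. Vogt and Linton (2017) treat nonparametric regression, and Wang and Su (2021) treat nonlinear parametric models.

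Lian, Qiao and Zhang (2017), henceforth LQZ, introduced a single index version with two partitions. One groups the link functions. The other groups the scalar index coefficients, across covariates as well as individuals. A value can then be shared by order $mp$ coefficients, and their Theorem 2 gives the rate $(mpT)^{-1/2}$, which improves as covariates are added. Their conditions include fixed numbers of groups, $m=o(T^{1/2})$ and $p=o(T^{1/3})$. We ask which quantities can gain the factor $p$, and how short the panel can be before the gain disappears. For Gaussian errors we give three answers.

\begin{enumerate}
\item For Lipschitz links and covariates with a bounded second moment matrix, no single value gains the factor $p$ in relative error. A ratio of values may do so. Its risk is bounded below in terms of an effective resistance that depends on how the two partitions cross (Theorem \ref{t1}).
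\item For Gaussian covariates, increasing bi-Lipschitz links and the size and separation conditions in Appendix A.1, the resistance is the exact order of the risk when $T\ge(1+\varepsilon)T^*$ (Theorem \ref{t2}). The numbers of groups may diverge, and $p$ may be of order $T\log T$.
\item For Gaussian covariates, links with two bounded derivatives and a fixed gap, neither values nor ratios gain anything from $p$ in the worst case when $T\le(1-\varepsilon)T^*$, however large $m$ is (Theorem \ref{t3}).
\end{enumerate}

Graph Laplacians and resistances are known to govern precision when noisy comparisons are observed on the edges of a graph. See Kir\'aly and Theran (2013), Jochmans and Weidner (2019), Hendrickx, Olshevsky and Saligrama (2019) and Chen, Xi and Yu (2024). We borrow from this literature the use of currents for upper bounds and potentials for lower bounds. Here no comparisons are observed. The work in Theorem \ref{t2} is to extract them through an unknown nonlinear link, with a bias that stays negligible when summed over the network.

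The quantity $T^*$ is a ratio of entropy to channel capacity. Such ratios are the known thresholds for recovering a discrete coefficient vector (Gamarnik and Zadik, 2017; Scarlett and Cevher, 2017; Reeves, Xu and Zadik, 2019). Those results concern the labels in one regression. They do not bound the risk for the values in a panel, because failure of recovery need not slow down estimation. For example, in a mixture of two normals at a fixed distance, the labels cannot be recovered but the means are estimated at the oracle rate. Theorem \ref{t3} instead bounds the Fisher information that is left once the labels are integrated out. To our knowledge this bound, and the jump in risk that it implies, are new even for the identity link.

\subsection{The single index models and their network}

We observe $(y_{it},X_{it})$, with $X_{it}=(X_{it,0},\dots,X_{it,p})\tr$, from
\begin{equation}\label{model}
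y_{it}=g_{a(i)}(X_{it}\tr\beta_i)+\epsilon_{it},\qquad \beta_{ij}=\eta_{h(i,j)},\qquad i\le m,\ t\le T,\ 0\le j\le p .
\end{equation}
Throughout, the $\epsilon_{it}$ are independent $N(0,1)$ and independent of all covariates. The labels $a(i)\in\{1,\dots,H_1\}$ and $h(i,j)\in\{1,\dots,H_2\}$, $j\ge1$, form the \emph{structure}. As in LQZ, $\beta_{i0}=1$, which we encode by $h(i,0)=0$ and $\eta_0=1$. The values $\eta_h$ are nonzero. Our targets are
$$\psi_{hk}=\log|\eta_h/\eta_k|,\qquad h\ne k .$$
An error in $\psi_{h0}$ is a relative error in $\eta_h$.

Let $n_{ih}=\#\{j:h(i,j)=h\}$. Form a network with one node for each link and one for each value, including $\eta_0$. For every $(i,h)$ with $n_{ih}>0$, join the link node $a(i)$ to the value node $h$ by an edge of conductance $Tn_{ih}\eta_h^2$. The network is connected through node $0$. The effective resistance $R(x,x')$ between two nodes is defined by
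\begin{equation}\label{res}
\frac1{R(x,x')}=\min_{v:\ v_x-v_{x'}=1}{\cal E}(v),\qquad
{\cal E}(v)=T\sum_{i=1}^m\sum_{j=0}^p\beta_{ij}^2\,(v_{h(i,j)}-v_{a(i)})^2 .
\end{equation}

Section \ref{est} describes the estimator, Section \ref{asy} states the results, and Section \ref{ex} computes the resistance in examples. The proofs are in the Appendices.

\section{Estimation procedure}\label{est}

\subsection{Estimation method}

The purpose of this estimator is to show that the lower bounds are sharp. It is built for standard Gaussian covariates and uses the constants of Appendix A.1. There $B$ bounds the links and values, $d$ bounds the number of values per individual, and $\gamma$ and $\Delta$ are the gaps between values and between links. Put $L=\log(mpT)$ and fix $\varepsilon\in(0,1)$. Split the periods into batch 1, of size $N_1=\lceil T/(1+\varepsilon/2)\rceil$, and batches 2--6, each of size $N=\lfloor (T-N_1)/5\rfloor$. We need three tools.

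\emph{Nets.} Call $b=(1,b_1,\dots,b_p)\tr$ admissible if $b_1,\dots,b_p$ take at most $d$ values, at least $\gamma$ apart, with moduli in $[1/B,B]$. For each partition of $\{1,\dots,p\}$ into at most $d$ blocks, choose a minimal $1/p$-net, in the maximum norm, from among the admissible vectors with these level sets. It has at most $(Cp)^d$ points. Let ${\cal B}$ be the union of these nets. Let ${\cal F}$ be a set of functions, with $\log|{\cal F}|\le Cp^{3/4}$, that approximates every $B$-Lipschitz $g$ with $|g(0)|\le B$ to within $1$ on $[-p^{3/4},p^{3/4}]$.

\emph{Regressograms.} Given a unit vector $e$ and $w\le1$, divide $[-24B^2,24B^2]$ into equal cells of length between $w/(2\sqrt p)$ and $w/\sqrt p$. The regressogram at $v$ is the mean of the responses for which $X\tr e$ is in the cell of $v$. It is zero on empty cells and outside the interval.

\emph{Medians of means.} These use $\lceil40L\rceil$ blocks and are taken coordinatewise.

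\begin{enumerate}
\item[{\bf Stage 1}] ({\it Initial Estimation}). Treat each individual separately, and drop the subscript $i$.
\begin{enumerate}
\item[(1)] Minimise $\sum_t\{y_t-f(X_t\tr b)\}^2$ over $(b,f)\in{\cal B}\times{\cal F}$ on batch 1. With $\hat b$ the minimising vector, put $e=\hat b/\|\hat b\|$ and $V=X\tr e$.
\item[(2)] On batch 2, compute the regressogram $\hat f$ with direction $e$ and $w=1$.
\item[(3)] Let $\omega(v)=(1-v^2)_+^2$ and $q(X)=\omega(V)X-\omega'(V)e$. Let $\hat\nu$ be the median of means, on batch 3, of
$$q(X_t)\{y_t-\hat f(V_t)\}+E\{q(X)\hat f(V)\}.$$
Here and in Stage 3, $E$ integrates over a fresh covariate only. Put $\tilde\beta=\hat\nu/\hat\nu_0$.
\item[(4)] On batch 4, compute the regressogram $\tilde f$ with direction $\tilde\beta/\|\tilde\beta\|$ and $w=(\sqrt pL/N)^{1/3}$. Put $\tilde g(u)=\tilde f(u/\|\tilde\beta\|)$.
\end{enumerate}

\item[{\bf Stage 2}] ({\it Homogeneity Pursuit}). Sort all $\tilde\beta_{ij}$, $j\ge1$, and cut the list at every gap exceeding $\gamma/2$. The pieces are the coefficient groups. Join $i$ and $i'$ if $\sup_{|u|\le\sqrt p}|\tilde g_i(u)-\tilde g_{i'}(u)|\le\Delta/2$. The connected components are the link groups.

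\item[{\bf Stage 3}] ({\it Final Estimation}). Use the labels from Stage 2. Fix a smooth even function $\Psi$ that equals $|z|^{-3}$ for $1/(2B^2)\le|z|\le5B^2$ and vanishes near $0$ and for $|z|\ge6B^2$. Put
$$\varphi(z)=\Big(-\frac1{2\pi z}\frac{\partial}{\partial z}\Big)^{d}\Psi(z),\qquad \chi(x)=(1-|x-3|)_+ .$$
For individual $i$, let $W\in\mathbb R^{2d+1}$ have one coordinate
$$W_h=n_{ih}^{-1/2}\sum_{j:\,h(i,j)=h}{\rm sign}(\tilde\beta_{ij})X_j$$
for each $h\ge0$ with $n_{ih}>0$. Fill the other coordinates with simulated independent $N(0,1)$ variables. Let $q_h(W)$ be $W_h\varphi(\|W\|)$ divided by the $N(0,I_{2d+1})$ density at $W$, and put
\begin{equation}\label{xi}
\xi_t=q_h(W_t)\big\{\chi(y_t/\sqrt p)-\chi(\hat f(V_t)/\sqrt p)\big\}+E\big\{q_h(W)\chi(\hat f(V)/\sqrt p)\big\}.
\end{equation}
Let $\tilde\mu$ be the median of means of the $\xi_t$ on batch 5. Let $U_r$ be the average of $\prod_{t\in A}(\xi_t/\tilde\mu-1)$ over the subsets $A$ of batch 6 of size $r$. Put
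$$Z_{ih}=\log\tilde\mu+\sum_{r=1}^{\lceil L\rceil}\frac{(-1)^{r-1}}{r}U_r-\frac12\log n_{ih}.$$
Finally, minimise
\begin{equation}\label{wls}
\sum_{(i,h):\,n_{ih}>0}n_{ih}\,(Z_{ih}-\ell_h-\alpha_{a(i)})^2\qquad\mbox{subject to }\ell_0=0 .
\end{equation}
The estimator $\hat\psi_{hk}$ is $\hat\ell_h-\hat\ell_k$, truncated to $[-2\log B,2\log B]$. It is set to zero if any step is undefined.
\end{enumerate}

Since labels are arbitrary, a target value is specified by its rank or by one coefficient that takes it.

\begin{rmk}\rm
The power $|z|^{-3}$ makes the mean of $\xi_t$ almost exactly $\sqrt{n_{ih}/p}\,|\eta_h|$ times a number that depends on the link but not on $\|\beta_i\|$ (Lemma \ref{l3}). Individuals with the same link therefore have the same effect $\alpha_a$ in (\ref{wls}), and no smoothing bias arises.
\end{rmk}

\subsection{Computational algorithm}\label{comp}

Step (1) is an exhaustive search. It can be avoided if $T\ge CpL\log p$ for a large constant $C$. Start from any unit vector $e$. Repeat steps (2) and (3) on $\lceil\log_2p\rceil$ disjoint equal parts of batch 1, updating $e$ to $\hat\nu/\|\hat\nu\|$ each time. Theorem \ref{t2} also holds for this version. The $U_r$ are normalised elementary symmetric polynomials and can be computed recursively.

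\section{Asymptotic properties}\label{asy}

We begin with a bound that holds at each parameter point, even for estimators that are given the structure. The covariates may depend on each other arbitrarily, across both $i$ and $t$.

\begin{thm}\label{t1}({\it Oracle case}). Suppose that the links are $B$-Lipschitz and that all eigenvalues of $E(X_{it}X_{it}\tr)$ are at most $\Lambda$. For two nodes $x\ne x'$ put
$$\tau=\min\Big\{1,\ \frac{\sqrt{R(x,x')}}{2B\sqrt\Lambda}\Big\}.$$
There is a $v$ with $v_0=0$, $\|v\|_\infty\le1$ and $v_x-v_{x'}=1$ such that the parameter
\begin{equation}\label{alt}
\eta_h^*=e^{\tau v_h}\eta_h,\qquad g_a^*(u)=g_a(e^{-\tau v_a}u),
\end{equation}
with the same structure, gives a law within total variation distance $1/2$ of the original one. In particular, taking $(x,x')=(h,k)$, every estimator of $\psi_{hk}$ errs by at least $\tau/2$ with probability at least $1/4$ at one of the two parameters. Moreover, $R(x,0)\ge1/(mT)$ for every node $x\ne0$.
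\end{thm}

So the relative error of a value is at least of order $(mT)^{-1/2}$, however many coefficients share it. The links are affected too. If $g_a'\ge1/B$, the choice $(x,x')=(a,0)$ bounds the error for $g_a(u)$ below by a multiple of $|u|/\sqrt{mT}$. For $|u|\asymp\sqrt p$ this exceeds $(mT)^{-2/5}$ once $p\gg(mT)^{1/5}$.

\begin{rmk}\rm
This does not contradict Theorem 2 of LQZ, but it limits its meaning. Let bars denote the last $p$ coordinates. Then
$$\bar\beta\tr\{\bar X-E(\bar X|X\tr\beta)\}=-\{X_0-E(X_0|X\tr\beta)\}.$$
Under the assumptions of Theorem \ref{t1}, the information matrix in their condition (C4) therefore has an eigenvalue at most $B^2\Lambda/\|\bar\beta_i\|^2$. So (C4) keeps $\|\beta_i\|$ bounded. With groups of size of order $mp$, this forces $\eta_h=O(p^{-1/2})$. The factor $p^{-1/2}$ in their rate then reflects the shrinking of the values themselves.
\end{rmk}

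From now on $p\to\infty$, while $B$, $d$ and $\varepsilon$ are fixed. Let
$$T^*=\frac{2p\log d}{\log(1+p\gamma^2)} .$$
The next theorem uses conditions (A1)--(A3) of Appendix A.1. They require standard Gaussian covariates, increasing bi-Lipschitz links, and at most $d$ values per individual, all bounded away from zero and infinity. They also require separated groups and $L\le p^{1/3}$.

\begin{thm}\label{t2}({\it Long-panel case}). Assume (A1)--(A3) and $T\ge(1+\varepsilon)T^*$. For large $p$, Stage 2 recovers the structure with probability at least $1-1/(mpT)$, and
$$E(\hat\psi_{hk}-\psi_{hk})^2\le C\,R(h,k)\qquad\mbox{for all }0\le h<k\le H_2,$$
where $C$ depends only on $B$, $d$ and $\varepsilon$.
\end{thm}

Theorems \ref{t1} and \ref{t2} match within the same class. Suppose a parameter satisfies (A2) and (A3) with $B/2$, $2\gamma$ and $2\Delta$. Every node is within two edges of node $0$, so $\tau=O(T^{-1/2})$. Then (\ref{alt}) moves the values by $o(\gamma)$ and moves the links by $o(\Delta)$ on $[-\sqrt p,\sqrt p]$, so it still satisfies (A2) and (A3). Thus $R(h,k)$ is the order of the local minimax risk at every such point, with no logarithmic loss.

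Our main result shows that the condition on $T$ cannot be weakened. Call a structure with $H_2=d$ \emph{balanced} if every $n_{ih}$, $h\ge1$, is $\lfloor p/d\rfloor$ or $\lceil p/d\rceil$.

\begin{thm}\label{t3}({\it Short-panel case}). Let the $X_{it}$ be independent $N(0,I_{p+1})$. Fix any link groups and any twice continuously differentiable links with $|g_a'|,|g_a''|\le B$. Let $\eta_h=\eta_h^0+\theta$, where the consecutive gaps of $\eta_1^0<\dots<\eta_d^0$ lie in $[\gamma,B\gamma]$, with $\gamma\le1$ and $\log(p\gamma^2)/\log\log p\to\infty$. Suppose that $T\le(1-\varepsilon)T^*$.

For large $p$ there is a prior on balanced structures, independent across individuals, under which the Fisher information about $\theta$ is at most $CT/\gamma^2$ per individual. Consequently, for every $m\ge1$ and with $\theta_1=c\gamma/\sqrt{mT}$,
$$\inf_{\hat\theta}\ \max_{\theta\in\{0,\theta_1\}}\ \max_{\rm balanced\ structures}P\big(|\hat\theta-\theta|\ge\theta_1/2\big)\ge\frac14 .$$
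The estimator may know the links, the link groups and the $\eta_h^0$. The constants $c,C>0$ depend only on $B$, $d$ and $\varepsilon$.
\end{thm}

Monotonicity is not needed here, so the sine and cosine links simulated by LQZ are covered. For the identity link the order $\gamma/\sqrt{mT}$ is attained by regressing $y_{it}-X_{it,0}$ on $\sum_{j\ge1}X_{it,j}$, whereas knowing the structure would give $1/\sqrt{mpT}$.

\begin{cor}\label{c1}
Fix $\gamma\le1/(2d)$, and assume (A1) and $L\le p^{1/3}$. Let ${\cal M}$ be the minimax mean squared error for $\psi_{hk}$, $1\le h<k\le d$, over the parameters that satisfy (A2) and have one link, a balanced structure, and values $\eta_1<\dots<\eta_d$ at least $\gamma$ apart. Then
$${\cal M}\asymp\frac1{mpT}\quad\mbox{if }T\ge(1+\varepsilon)\frac{2p\log d}{\log p},\qquad\quad
{\cal M}\ge\frac c{mT}\quad\mbox{if }T\le(1-\varepsilon)\frac{2p\log d}{\log p}.$$
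\end{cor}

We do not determine the exact order of ${\cal M}$ below the threshold. Also, Theorem \ref{t2} allows much larger $m$, $p$, $H_1$ and $H_2$ than LQZ do, but it does not cover their dependent data or non-monotone links.

\section{Examples}\label{ex}

In both examples the values are bounded away from zero and infinity. Under the conditions of Theorem \ref{t2}, the resistances are the orders of the risks.

\medskip\noindent{\bf Example 1} ({\it Fixed numbers of groups}). Let $H_1$ and $H_2$ be fixed, and let each value be shared by order $mp$ coefficients. For each $h$, some link group holds order $mp$ of these coefficients, and hence order $m$ individuals. The route through this link node gives $R(h,0)\asymp1/(mT)$.

Ratios depend on the links. Suppose half of the individuals have all $p$ coefficients equal to $\eta_1$, and the other half have all equal to $\eta_2$. With a common link, $R(1,2)\asymp1/(mpT)$. If the halves have different links, every path from $1$ to $2$ passes through node $0$, and $R(1,2)\asymp1/(mT)$. Homogeneity of the links is worth a factor $p$ for the coefficients.

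\medskip\noindent{\bf Example 2} ({\it Group sizes do not determine the rate}). Take the torus $(\mathbb Z/n\mathbb Z)^r$, with $n\ge4$ even and $r$ fixed. Even vertices are values, odd vertices are links, and edges are individuals. An individual has the link at its odd end, and all its $p$ coefficients equal the value at its even end. Every value is shared by $2rp$ coefficients, and $m=rn^r$.

Only the odd vertices are joined to node $0$. However, $v_x^2\le2v_{x'}^2+2(v_x-v_{x'})^2$ for neighbours $x\sim x'$, so for $v_0=0$
$${\cal E}(v)\asymp T\Big\{p\sum_{x\sim x'}(v_x-v_{x'})^2+\sum_xv_x^2\Big\}.$$
Diagonalising in the Fourier basis, with integer frequencies $k\in(-n/2,n/2]^r$, gives
$$T\,R(h,0)\asymp\frac1{n^r}\sum_k\frac1{1+p\|k/n\|^2}\asymp\frac1m+\int_{[-1/2,1/2]^r}\frac{dx}{1+p\|x\|^2}
\asymp\frac1m+\begin{cases}p^{-1/2},&r=1,\\ p^{-1}\log p,&r=2,\\ p^{-1},&r\ge3.\end{cases}$$
The risk $1/(pT)$ suggested by the group size is thus unattainable for $r\le2$. Theorem \ref{t2} applies, for instance, when $m\asymp p$, $T=p^3$, the links are linear, and the slopes and values are equally spaced in $[1,3/2]$.

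\appendix
\section*{Appendix A. Proofs of Main Results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Assumptions and notations}

Fix $B\ge2$ and an integer $d\ge2$.
\begin{itemize}
\item[(A1)] The $X_{it}$ are independent $N(0,I_{p+1})$.
\item[(A2)] The links are continuously differentiable, with $1/B\le g_a'\le B$ and $|g_a(0)|\le B$. The values satisfy $1/B\le|\eta_h|\le B$. For each $i$, the coefficients $\beta_{i1},\dots,\beta_{ip}$ take at most $d$ values.
\item[(A3)] We have $|\eta_h-\eta_k|\ge\gamma$ for $1\le h<k$, and $\sup_{|u|\le\sqrt p}|g_a(u)-g_{a'}(u)|\ge\Delta$ for $a\ne a'$. For a sufficiently large $C_0=C_0(B,d,\varepsilon)\ge1$,
$$L\le p^{1/3},\qquad C_0\sqrt{L/T}\le\gamma\le1,\qquad\Delta\ge C_0\big\{\sqrt{pL/T}+(\sqrt pL/T)^{1/3}\big\}.$$
\end{itemize}

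The positive constants $c$ and $C$ depend only on $B$, $d$ and $\varepsilon$, and may change from line to line. Put $S=p\gamma^2$. Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $k_\lambda(x)=e^{-|x|/\lambda}/(2\lambda)$ for the Laplace density, and let $J(f)=\int f'^2/f$. For a given individual, $D(b)$ is the Euclidean distance from $\beta$ to the line spanned by $b$. Under (A2), $\sqrt p/B\le\|\beta\|\le2B\sqrt p$.

We use two standard facts. First,
\begin{equation}\label{ball}
\sum_{k\le xp}\binom pk d^k\le(ed/x)^{xp},\qquad0<x\le1 .
\end{equation}
Second, the median of means of $n\ge\lceil40L\rceil$ independent copies of a variable with variance $\sigma^2$ is within $C\sigma\sqrt{L/n}$ of its mean with probability at least $1-e^{-5L}$ (Lugosi and Mendelson, 2019).

\subsection{Proof summary}

Theorem \ref{t1} rescales the links and values together, following the electrical potential. Theorem \ref{t2} turns the panel into a two-way fixed effects regression with negligible bias. For Theorem \ref{t3}, we first move the noise inside the link, so that the link can be discarded. We then leave out one period. Below $T^*$, two draws from the posterior of the coefficient vector are far apart. This makes the predictive density of the omitted index smooth on the scale $\sqrt S$, although the noise is much narrower. The lemmas are in Appendix B.

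\subsection{Proof of Theorem \ref{t1}}

Take a minimiser $v$ in (\ref{res}). Truncating $v$ to $[v_{x'},v_x]$ does not increase ${\cal E}$, and adding a constant does not change it. So we may assume that $v_0=0$ and that any two entries of $v$ differ by at most one.

Under (\ref{alt}), the regression function of individual $i$ is $g_{a(i)}(X\tr b_i)$, where
$$b_{ij}=\beta_{ij}\exp\{\tau(v_{h(i,j)}-v_{a(i)})\}.$$
Since $|e^z-1|\le2|z|$ for $|z|\le1$, the Kullback--Leibler divergence between the two laws is at most
$$\frac12B^2\Lambda T\sum_i\|b_i-\beta_i\|^2\le2B^2\Lambda\tau^2{\cal E}(v)=\frac{2B^2\Lambda\tau^2}{R(x,x')}\le\frac12 .$$
Pinsker's inequality bounds the total variation distance by $1/2$. For $(x,x')=(h,k)$ the two targets differ by $\tau$, so the two error probabilities sum to at least $1/2$. Finally, the vector equal to $0$ at node $0$ and to $1$ elsewhere has energy $mT$, which gives $R(x,0)\ge1/(mT)$. \hfill$\Box$

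\subsection{Proof of Theorem \ref{t2}}

We have $N\asymp T\ge cp/\log p$ and $L\le p^{1/3}$, so $\sqrt pL/N\to0$. Each batch is analysed conditionally on the earlier ones.

\medskip\noindent{\it STEP 1. Recovery of the structure.}
Fix an individual. By Lemmas \ref{l1} and \ref{l2}, the following bounds hold except with probability $Ce^{-3L}$. First, $D(e)\le C$, and $\hat f$ satisfies (\ref{reg}) with $w=1$. Next, $\|\hat\nu-\kappa\beta\|_\infty\le C\sqrt{L/T}$ with $\kappa\ge c$. Since $\beta_0=1$ and $\|\beta\|_\infty\le B$, this gives
$$\|\tilde\beta-\beta\|_\infty\le C\sqrt{L/T}.$$
Both $D(\tilde\beta)$ and $\big|\beta\tr\tilde\beta/\|\tilde\beta\|-\|\tilde\beta\|\big|$ are at most $\|\tilde\beta-\beta\|\le C\sqrt{pL/T}$. Also $\sqrt p/\|\tilde\beta\|\le2B$. Applying (\ref{reg}) to $\tilde f$ gives
$$\sup_{|u|\le\sqrt p}|\tilde g(u)-g(u)|\le C\{\sqrt{pL/T}+(\sqrt pL/T)^{1/3}\}.$$
For large $C_0$ these errors are below $\gamma/4$ and $\Delta/4$. By a union bound over $i$, Stage 2 and all signs are correct except with probability $Ce^{-2L}$.

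For the version in Section \ref{comp}, Lemma \ref{l2} shows that a round with $n\ge CpL$ periods replaces $D=D(e)$ by at most
$$\|\hat\nu/\kappa-\beta\|\le C(1+D)\sqrt{pL/n}\le(1+D)/4 .$$
Initially $D\le2B\sqrt p$, so the last round ends with $D\le1$. This replaces Lemma \ref{l1}.

\medskip\noindent{\it STEP 2. Moments of $Z_{ih}$.}
By Lemma \ref{l3}, $\mu=E\xi_t$ is positive and $\var(\xi_t)\le C\mu^2/n_{ih}$. Hence $|\mu/\tilde\mu-1|\le1/4$ except with probability $e^{-5L}$. Let $\Omega$ be the event that this holds for all $(i,h)$ and that Step 1 succeeds. It is determined by batches 1--5, and $P(\Omega^c)\le Ce^{-2L}$.

Condition on these batches and work on $\Omega$. Lemma \ref{l4}, applied to $\xi_t/\tilde\mu-1$, and Lemma \ref{l3} give
\begin{equation}\label{mom}
\big|EZ_{ih}-\log|\eta_h|-\alpha_{a(i)}\big|\le Ce^{-L},\qquad\var(Z_{ih})\le\frac C{Tn_{ih}},
\end{equation}
where $\alpha_a=\log\{A(g_a)/\sqrt p\}$. Variables $Z_{ih}$ with different $i$ are conditionally independent.

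\medskip\noindent{\it STEP 3. Summation over the network.}
A linear form $\sum I_{il}Z_{il}$ reproduces $\ell_h-\ell_k$ on all arrays $Z_{il}=\ell_l+\alpha_{a(i)}$ exactly when $I$ is a unit flow from $h$ to $k$. By the Gauss--Markov theorem, $\hat\ell_h-\hat\ell_k$ is the form whose flow minimises $R'=\sum I_{il}^2/(Tn_{il})$. Thomson's principle states that this minimum is the effective resistance for the conductances $Tn_{il}$ (Lyons and Peres, 2016, Chapter 2). So $R'\le B^2R(h,k)$.

Each individual has at most $d+1$ edges, so (\ref{mom}) bounds the conditional variance by $C(d+1)R'$. By the Cauchy--Schwarz inequality, the squared conditional bias is at most
$$Ce^{-2L}R'\sum_{i,l}Tn_{il}=Ce^{-2L}m(p+1)T\,R'\le CR'.$$
Truncation does not increase the error. The event $\Omega^c$ adds at most $Ce^{-2L}$ to the risk. This is at most $CR(h,k)$, because $R(h,k)\ge1/\{B^2m(p+1)T\}$. \hfill$\Box$

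\subsection{Proof of Theorem \ref{t3}}

Independently for each individual, let $(\beta_1,\dots,\beta_p)$ be a uniformly random permutation of a fixed balanced vector. Write it as $(\bar\eta+\theta){\bf 1}+s$ with $s\perp{\bf 1}$. Then $s$ is uniform on a set ${\cal S}$ that does not depend on $\theta$. All its elements have the same norm $\rho\asymp\sqrt S$. The balanced multinomial coefficient is the largest one, so $|{\cal S}|\ge d^p/(p+1)^d$.

Fix one individual. Let $w_t=\sum_{j\ge1}X_{t,j}\sim N(0,p)$, and let $x_t$ be the projection of $(X_{t,1},\dots,X_{t,p})$ on ${\bf 1}^\perp$. Then $X_{t,0}$, $w_t$ and $x_t$ are independent, and the index is
$$u_t=X_{t,0}+(\bar\eta+\theta)w_t+x_t\tr s .$$
Let $Y$ denote all responses and covariates of this individual. Its Fisher information is
$$I=E\{E(\Sigma|Y)^2\},\qquad\Sigma=\sum_tw_tg'(u_t)\epsilon_t .$$
All bounds below are uniform in $\theta$. Note that $T=o(p)$, because $S\to\infty$.

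\medskip\noindent{\it STEP 1. Changing the tails of the errors.}
Let $M=\log p$. Let $f_M$ be the density proportional to $e^{-x^2/2}$ for $|x|\le M$ and to $e^{M^2/2-M|x|}$ otherwise. Let $Y'$, $\Sigma'$ and $I'$ be the data, the complete-data score and the information when the errors have density $f_M$. In $\Sigma'$ each error is clipped to $[-M,M]$.

The two sets of errors can be coupled so that they agree and lie in $[-M,M]$, except with probability $\delta\le Te^{-M^2/2}$. On that event $(Y,\Sigma)=(Y',\Sigma')$. Also $E\Sigma^4\le Cp^4$ and $E\Sigma^2+E\Sigma'^2\le CM^2p^2$.

Let $H(Y)$ be $E(\Sigma|Y)$ clipped to $[-p^3,p^3]$. Then
\begin{align*}
I'&\ge E\{2H(Y')\Sigma'-H(Y')^2\}\\
&\ge E\{2H(Y)\Sigma-H(Y)^2\}-CMp^4\sqrt\delta-p^6\delta\\
&=I-E\{E(\Sigma|Y)-H(Y)\}^2-o(1).
\end{align*}
The last expectation is at most $p^{-6}E\Sigma^4=o(1)$. So $I\le I'+o(1)$.

\medskip\noindent{\it STEP 2. Moving the noise inside the link.}
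The derivative $f_M'$ is Lipschitz, with $|f_M'|\le Mf_M$ and $|f_M''|\le M^2f_M$ almost everywhere. Put $\lambda=1/(2BM)$ and
$$K(y|z)=(1-\lambda^2\partial_z^2)\,f_M(y-g(z)).$$
We have $|\partial_z^2f_M(y-g(z))|\le(B^2M^2+BM)f_M(y-g(z))$, so $K\ge0$. Since $\int f_M'=\int f_M''=0$, we also have $\int K(y|z)\,dy=1$. Because $(1-\lambda^2\partial^2)k_\lambda$ is the point mass at zero, integration by parts gives
$$\int K(y|z)\,k_\lambda(z-u)\,dz=f_M(y-g(u)).$$
So the responses in $Y'$ can be generated by applying the Markov kernel $K$ to $z_t=u_t+\zeta_t$, where the $\zeta_t$ are independent with density $k_\lambda$. The kernel does not involve $\theta$. Hence $I'\le I''$, where $I''$ is the information in $(z_t,X_t)_{t\le T}$.

\medskip\noindent{\it STEP 3. Leaving out one period.}
Write $z_t-X_{t,0}-\bar\eta w_t=\theta w_t+r_t$, where $r_t=x_t\tr s+\zeta_t$. Let $F(r|x)$ be the density of $(r_t)_{t\le T}$ given $(x_t)_{t\le T}$. The $w_t$ are independent, centred, and independent of $(r,x)$. So the cross terms vanish, and
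$$I''=E\Big\{\sum_tw_t\,\partial_{r_t}\log F(r|x)\Big\}^2=pT\,E\{\partial_{r_T}\log F(r|x)\}^2 .$$
Let $\Pi$ be the posterior of $s$ given $(x_t,r_t)_{t<T}$. It is independent of $x_T$. Let $\nu$ be the image of $\Pi$ under $s\mapsto x_T\tr s$. The density of $r_T$ given $x$ and the other $r_t$ is $\nu*k_\lambda$. Therefore
\begin{equation}\label{cav}
I''=pT\,E\,J(\nu*k_\lambda).
\end{equation}

\medskip\noindent{\it STEP 4. Two posterior draws are far apart.}
Draw $s'$ from $\Pi$. Given the first $T-1$ periods, $s$ and $s'$ are independent with law $\Pi$. Let ${\cal N}$ be the event that they differ in at most $\kappa p$ coordinates.

We use the change of measure from the strong converse in channel coding. Under a second law $Q$, let the $r_t$, $t<T$, be independent with density $k_\rho$ and independent of $(x,s)$. Let $s'$ be generated from $(x_t,r_t)_{t<T}$ by the same rule as before. Under $Q$, $s'$ is independent of $s$, so (\ref{ball}) gives $Q({\cal N})\le(ed/\kappa)^{\kappa p}/|{\cal S}|$. Since $\lambda\le\rho$,
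$$\frac{dP}{dQ}=\prod_{t<T}\frac{k_\lambda(r_t-x_t\tr s)}{k_\rho(r_t)}\le\Big(\frac\rho\lambda\Big)^T\exp\Big(\sum_{t<T}|r_t|/\rho\Big).$$
Under $P$ and given $s$, the $r_t$ are independent with $Ee^{|r_t|/(2\rho)}\le4e^{1/8}<5$. Splitting according to whether $\sum_{t<T}|r_t|/\rho$ exceeds $\kappa p$ gives
$$P({\cal N})\le5^Te^{-\kappa p/2}+(\rho/\lambda)^Te^{\kappa p}(ed/\kappa)^{\kappa p}(p+1)^dd^{-p}.$$
The condition on $\gamma$ gives $\log(\rho/\lambda)=\{1/2+o(1)\}\log(1+S)$. Hence $(\rho/\lambda)^T\le d^{(1-\varepsilon/2)p}$ for large $p$. For a small fixed $\kappa=\kappa(d,\varepsilon)$ we obtain $P({\cal N})\le e^{-cp}$. Outside ${\cal N}$ we have $\|s-s'\|^2\ge\kappa p\gamma^2\ge c\rho^2$.

\medskip\noindent{\it STEP 5. Conclusion.}
Apply Lemma \ref{l5} in the space ${\bf 1}^\perp$, given $\Pi$, with $\sigma=p^{-2}$. Jensen's inequality and Step 4 give
$$EJ(\nu*k_\lambda)\le\frac C{\rho^2}\big\{C+(\rho p^2)^7e^{-cp}\big\}^{1/2}+\frac{C\log^3p}{p^2}\le\frac CS .$$
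By (\ref{cav}) and Steps 1 and 2, $I\le CpT/S+o(1)\le CT/\gamma^2$.

Let $P_\theta$ be the law of the whole panel under the prior. Its information is at most $CmT/\gamma^2$. Integrating the derivative of the root density in $\theta$ gives
$$\int\big(\sqrt{dP_{\theta_1}}-\sqrt{dP_0}\big)^2\le\frac{\theta_1^2}4\cdot\frac{CmT}{\gamma^2}\le\frac14$$
if the constant in $\theta_1$ is small. So the total variation distance is at most $1/2$, and the two error probabilities, averaged over the prior, sum to at least $1/2$. \hfill$\Box$

\subsection{Proof of Corollary \ref{c1}}

For fixed $\gamma$ we have $T^*\sim2p\log d/\log p$, so the theorems apply with $\varepsilon/2$. The network is a star with parallel edges, and $R(h,k)\asymp1/(mpT)$. Theorem \ref{t2} gives the upper bound.

For the lower bounds take the identity link and $\eta_h^0=1+3(h-1)\gamma/2$. Above the threshold, (\ref{alt}) stays in the class and Theorem \ref{t1} applies. Below it, the shift by $\theta_1$ stays in the class if $c$ is small, and changes $\psi_{hk}$ by at least a constant times $\theta_1$. The total variation bound in Step 5 completes the proof. \hfill$\Box$

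\section*{Appendix B. Proof of Lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

Lemmas \ref{l1}--\ref{l3} concern one individual under the conditions of Theorem \ref{t2}, with $p$ large.

\begin{lemma}\label{l1}
With probability at least $1-e^{-3L}$, $D(\hat b)\le C$.
\end{lemma}
{\bf Proof of Lemma \ref{l1}.}
Choose $b^*\in{\cal B}$ with $\|b^*-\beta\|\le p^{-1/2}$, and $f^*\in{\cal F}$ within $1$ of $g$. Except with probability $2Te^{-c\sqrt p}$, all $|X_t\tr b^*|\le p^{3/4}$. The residuals of $(b^*,f^*)$ are then at most $|\epsilon_t|+B|X_t\tr(b^*-\beta)|+1$ in modulus. Their sum of squares is at most $12N_1$, except with further probability $e^{-cN_1}$.

Now fix any $(b,f)$. Given $X\tr b$, the index $X\tr\beta$ is normal with standard deviation $D(b)$. Since $g'\ge1/B$, the residual has a density bounded by $B/\{\sqrt{2\pi}D(b)\}$. So $E\exp[-\{y-f(X\tr b)\}^2]\le B/D(b)$, and Markov's inequality gives
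\begin{equation}\label{small}
P\Big[\sum_t\{y_t-f(X_t\tr b)\}^2\le12N_1\Big]\le\{e^{12}B/D(b)\}^{N_1}.
\end{equation}
It remains to sum (\ref{small}) over the pairs with $D(b)>C_1$, for a large constant $C_1$. If $T\ge p$, then $\log(|{\cal B}||{\cal F}|)\le Cp\le CN_1$, and the sum is at most $e^{-N_1}$.

Suppose $T<p$. Then $\log p\le S\le p$ by (A3), and $N_1\ge(1+\varepsilon/3)T^*$. We count the $b\in{\cal B}$ with $D(b)^2\le xS$, for small $x$. Such a $b$ satisfies $\|\beta-zb\|^2\le xp\gamma^2$ for some $z$, and comparing norms gives $|z|\ge1/(4B^2)$. All but $64B^4xp$ coordinates therefore satisfy $|\beta_j-zb_j|<\gamma/(8B^2)$. For two such coordinates $j,j'\ge1$, the equality $\beta_j=\beta_{j'}$ implies $|b_j-b_{j'}|<\gamma$, and hence $b_j=b_{j'}$.

So the level sets of $b$ are determined by the exceptional coordinates, their labels, and a map from the values of $\beta$ to $d$ labels. By (\ref{ball}), the number of pairs $(b,f)$ with $D(b)^2\le xS$ is at most
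$$\exp\{Cpx\log(1/x)+Cp^{3/4}\}.$$
Fix $x_0$ so small that this is at most $d^{p/6}$ for $x=x_0$. There are three ranges.
\begin{itemize}
\item If $C_1<D(b)\le S^{1/4}$, take $x=S^{-1/2}$. There are $e^{o(p/\log S)}=e^{o(N_1)}$ pairs, and their total contribution is at most $e^{-N_1}$.
\item If $S^{1/4}<D(b)\le\sqrt{x_0S}$, there are at most $d^{p/6}$ pairs. Each contributes at most $\exp[-\{1/4-o(1)\}N_1\log S]\le d^{-p/3}$.
\item If $D(b)>\sqrt{x_0S}$, there are at most $d^{p+o(p)}$ pairs. Each contributes at most $\exp[-\{1/2-o(1)\}N_1\log S]\le d^{-(1+\varepsilon/4)p}$.
\end{itemize}
All exceptional probabilities are $o(e^{-3L})$, because $L\le p^{1/3}$. \hfill$\Box$

\begin{lemma}\label{l2}
Fix a unit vector $e$, and write $\beta=\rho e+r$ with $r\perp e$ and $D=\|r\|$. Use batches of size $n\le T$, with $w_n=(\sqrt pL/n)^{1/3}$ sufficiently small. If $w_n\le w\le1$, then with probability at least $1-e^{-4L}$ the regressogram satisfies
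\begin{equation}\label{reg}
\sup_{|v|\le24B^2}|\hat f(v)-g(\rho v)|\le C(w+D).
\end{equation}
Given such an $\hat f$ with $w=1$, step (3) yields $\|\hat\nu-\kappa\beta\|_\infty\le C(1+D)\sqrt{L/n}$ with probability at least $1-2e^{-4L}$, where $c\le\kappa\le B$.
\end{lemma}
{\bf Proof of Lemma \ref{l2}.}
There are at most $n$ cells, and each has probability at least $cw/\sqrt p$. By Chernoff's bound, a given cell contains at least $cL/w_n^2$ observations, except with probability $e^{-6L}$. Given the $V_t$, the variables
$$y_t-g(\rho V_t)=\epsilon_t+g(\rho V_t+X_t\tr r)-g(\rho V_t)$$
are independent, with means at most $BD$ in modulus. By Gaussian concentration they are sub-Gaussian with variance proxy $1+B^2D^2$. Their average over the cell is thus at most $BD+C(1+D)w_n$ in modulus, except with probability $e^{-6L}$. Within a cell, $g(\rho v)$ varies by at most $Cw$. A union bound gives (\ref{reg}).

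As in Brillinger (1982), Gaussian integration by parts gives $E\{q(X)y\}=\kappa\beta$, with $\kappa=E\{\omega(V)g'(X\tr\beta)\}\in[c,B]$. So the variables in step (3) have mean $\kappa\beta$. The function $q$ vanishes unless $|V|\le1$. On that set $|q_j(X)|\le C(1+|X_j|)$ and
$$|y-\hat f(V)|\le|\epsilon|+B|X\tr r|+C(1+D).$$
Each coordinate therefore has variance at most $C(1+D)^2$. Apply the median of means bound to the $p+1$ coordinates. \hfill$\Box$

\begin{lemma}\label{l3}
Suppose that the labels and signs are correct, that $D(e)\le C$, and that $\hat f$ satisfies (\ref{reg}) with $w=1$. There is a number $A(g)\in[c,C]$, depending only on $g$, $B$ and $p$, such that the variables (\ref{xi}) satisfy
$$E\xi_t=\sqrt{n_{ih}/p}\;|\eta_h|\,\{A(g)+O(e^{-p/4})\},\qquad\var(\xi_t)\le C/p .$$
\end{lemma}
{\bf Proof of Lemma \ref{l3}.}
We have $W\sim N(0,I_{2d+1})$ and $X\tr\beta=\sqrt p\,\vartheta\tr W$, where $\vartheta_h=\sqrt{n_{ih}/p}\,|\eta_h|$ and the other coordinates of $\vartheta$ vanish. Thus $1/B\le\|\vartheta\|\le2B$. Put
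$$G(x)=E\chi\Big(\frac{g(\sqrt p\,x)+\epsilon}{\sqrt p}\Big),\qquad A(g)=\int_{1/B}^{5B}\frac{G(x)}{x^2}\,dx .$$
The function $\chi$ is supported in $[2,4]$. For $x\notin[1/B,5B]$, (A2) therefore gives $G(x)\le P(|\epsilon|\ge\sqrt p-B)\le e^{-p/4}$. The function $g(\sqrt p\,x)/\sqrt p$ lies in $[11/4,13/4]$ on a subinterval of $[1/B,5B]$ of length at least $1/(2B)$, and there $G\ge1/4$. So $c\le A(g)\le C$.

For a smooth compactly supported $f$ that vanishes near zero, polar coordinates give
$$\int_{\mathbb R^2}-\frac{f'(\sqrt{z^2+\|u\|^2})}{2\pi\sqrt{z^2+\|u\|^2}}\,du=f(|z|).$$
Applying this $d$ times shows that every one-dimensional marginal of $\varphi(\|w\|)$ on $\mathbb R^{2d+1}$ equals $\Psi$. By rotational symmetry,
$$E\xi_t=\int w_h\,\varphi(\|w\|)\,G(\vartheta\tr w)\,dw=\frac{\vartheta_h}{\|\vartheta\|}\int z\Psi(z)\,G(\|\vartheta\|z)\,dz .$$
Whenever $\|\vartheta\|z\in[1/B,5B]$, we have $z\Psi(z)=z^{-2}$. This range contributes exactly $\|\vartheta\|A(g)$ to the last integral, and the rest contributes $O(e^{-p/4})$. This proves the formula for the mean.

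For the variance, $q_h$ is bounded and vanishes unless $\|W\|\le6B^2$. With the notation of Lemma \ref{l2}, $\rho V=X\tr\beta-X\tr r$ and $|\rho|\ge\|\beta\|/2$. So if $\|W\|\le6B^2$ and $|X\tr r|\le6B^2\|\beta\|$, then $|V|\le24B^2$. In that case the difference in the first braces of (\ref{xi}) is at most $(|\epsilon|+B|X\tr r|+C)/\sqrt p$ in modulus. It is always at most one, and $P(|X\tr r|>6B^2\|\beta\|)\le C/p$ by Chebyshev's inequality. \hfill$\Box$

\begin{lemma}\label{l4}
Let $\zeta_1,\dots,\zeta_N$ be independent copies of a variable with mean $x\in[-1/4,1/4]$ and variance $v$. Let $U_r$ be the average of their products over the subsets of size $r$. If $n\le N$ and $nv/N\le3/16$, then $Y=\sum_{r=1}^n(-1)^{r-1}U_r/r$ satisfies
$$|EY-\log(1+x)|\le4^{-n},\qquad\var(Y)\le4v/N .$$
\end{lemma}
{\bf Proof of Lemma \ref{l4}.}
The bias bound follows from $EU_r=x^r$. The variance formula of Hoeffding (1948) and the inequality $\binom rl/\binom Nl\le(r/N)^l$ give
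$$\var(U_r)=\sum_{l=1}^r\binom rl^2\binom Nl^{-1}x^{2(r-l)}v^l\le\Big(x^2+\frac{rv}N\Big)^r-x^{2r}\le\frac{r^2v}N\,4^{1-r}.$$
Now sum the standard deviations of the $U_r/r$. \hfill$\Box$

\medskip
The last lemma combines the two-copy calculation for random projections (Diaconis and Freedman, 1984) with a bound on Fisher information by higher derivatives. Bounds of the latter kind are studied by Bobkov (2022); we prove the one we need.

\begin{lemma}\label{l5}
Let $\Pi$ be a probability measure on finitely many points of norm $\rho$ in a Euclidean space. Let $x$ be standard Gaussian in this space, and let $\nu$ be the image of $\Pi$ under $s\mapsto x\tr s$. For $0<\sigma\le\rho$ and $\lambda>0$,
$$E\,J(\nu*k_\lambda)\le\frac{C\sqrt\Gamma}{\rho^2}+\frac{2\sigma}{\lambda^3},\qquad
\Gamma=\iint\Big(\frac{\rho^2}{\sigma^2+\|s-s'\|^2/2}\Big)^{7/2}\Pi(ds)\,\Pi(ds'),$$
where $C$ is an absolute constant.
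\end{lemma}
{\bf Proof of Lemma \ref{l5}.}
Put $f=\nu*\phi_\sigma$ and $F=\nu*k_\lambda$. We first compare $J(F)$ with $J(f)$. The Laplace density is the scale mixture
$$k_\lambda=\int_0^\infty\phi_u\,\lambda^{-2}u\,e^{-u^2/(2\lambda^2)}\,du .$$
Write $F=F_1+F_2$ according to whether $u\ge\sigma$ or $u<\sigma$. Then $F_1$ is the convolution of $f$ with a measure of mass at most one, so $J(F_1)\le J(f)$ by the Cauchy--Schwarz inequality. Since $\|\phi_u'\|_1\le1/u$, we have $\|F_2'\|_1\le\sigma/\lambda^2$. Almost everywhere, $|F'|\le F/\lambda$ and $|F'|\le2\max(|F_1'|,|F_2'|)$. Hence $F'^2/F\le4F_1'^2/F_1+2|F_2'|/\lambda$, and
\begin{equation}\label{j1}
J(F)\le4J(f)+2\sigma/\lambda^3 .
\end{equation}

Next, let $M(y)=\sup_{|z|\le\rho}|f''(y+z)|$. Since $f>0$, Taylor's formula gives $|f'(y)|\le f(y)/z+zM(y)/2$ for $0<z\le\rho$. Taking $z=\min\{\rho,\sqrt{2f/M}\}$ yields $f'^2/f\le2M+4f/\rho^2$. Also
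$$M(y)\le\frac1{2\rho}\int_{y-\rho}^{y+\rho}|f''|+\int_{y-\rho}^{y+\rho}|f'''| .$$
Integrating over $y$ gives
\begin{equation}\label{j2}
J(f)\le4\rho^{-2}+2\|f''\|_1+4\rho\|f'''\|_1 .
\end{equation}

It remains to bound these norms. Since $\|s\|=\|s'\|$, the variables $x\tr(s+s')$ and $x\tr(s-s')$ are independent. Therefore
$$E\{f(y_1)f(y_2)\}=\iint\phi_a\Big(\frac{y_1+y_2}{\sqrt2}\Big)\,\phi_b\Big(\frac{y_1-y_2}{\sqrt2}\Big)\,\Pi(ds)\Pi(ds'),$$
where $a^2=\sigma^2+\|s+s'\|^2/2$ and $b^2=\sigma^2+\|s-s'\|^2/2$ are both at most $3\rho^2$. Differentiating $l$ times in each variable gives
$$E\{f^{(l)}(y)^2\}=2^{-l}\sum_{j=0}^l\binom lj(-1)^{l-j}\iint\phi_a^{(2j)}(\sqrt2y)\,\phi_b^{(2l-2j)}(0)\,\Pi(ds)\Pi(ds').$$
Let $l\in\{2,3\}$ and integrate against $1+y^2/\rho^2$. The terms with $j\ge2$ vanish. For each pair $(s,s')$, the terms $j=0$ and $j=1$ are at most $Cb^{-2l-1}$ and $C\rho^{-2}b^{-2l+1}$ in modulus. Since $b\le\sqrt3\rho$, both are at most $C\rho^{-2l-1}(\rho/b)^7$. By the Cauchy--Schwarz inequality,
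$$\big(E\|f^{(l)}\|_1\big)^2\le\pi\rho\,E\int(1+y^2/\rho^2)\,f^{(l)}(y)^2\,dy\le C\rho^{-2l}\,\Gamma .$$
Insert this in (\ref{j2}) and (\ref{j1}), and use $\Gamma\ge3^{-7/2}$. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bobkov, S. G. (2022). Upper bounds for Fisher information. {\it Electronic Journal of Probability} 27.
\item Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. {\it Econometrica} 83.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In {\it A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\it Annals of Statistics} 12.
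\item Gamarnik, D. and Zadik, I. (2017). High-dimensional regression with binary coefficients. Estimating squared error and a phase transition. arXiv:1701.04455.
\item Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics} 19.
\item Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. {\it Econometrica} 87.
\item Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. {\it Annals of Statistics} 44.
\item Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. {\it Journal of the American Statistical Association} 110.
\item Kir\'aly, F. J. and Theran, L. (2013). Obtaining error-minimizing estimates and universal entry-wise error bounds for low-rank matrix completion. arXiv:1302.5337.
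\item Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
\item Lian, H., Qiao, X. and Zhang, W. (2017). Homogeneity pursuit in single index models based panel data analysis. arXiv:1706.00857. Published in {\it Journal of Business \& Economic Statistics} 39 (2021), 386--401. All statements about this paper refer to the 2017 version.
\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. {\it Foundations of Computational Mathematics} 19.
\item Lyons, R. and Peres, Y. (2016). {\it Probability on Trees and Networks}. Cambridge University Press.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. {\it IEEE Transactions on Information Theory} 63.
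\item Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. {\it Journal of the Royal Statistical Society, Series B} 79.
\item Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. {\it Journal of Econometrics} 220.
\end{list}

\end{document}
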